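# The exact tradeoff between columns and samples in sparse inverse regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A candidate matrix of order $k$ in inverse regression has about $p^{k-1}$ columns. Jin and Luo showed that a few of them suffice to estimate a sparse central subspace, but their procedure estimates all of them in order to find those few. We determine how much of this computation can be avoided, and at what price in sample size. The predictor is Gaussian with an unknown well-conditioned covariance matrix, $s$ of its variables are active, and the link is arbitrary. To each link we attach a sequence $k_1\ge k_2\ge\cdots$. One column search, which assumes no coverage condition, attains the sparse SIR rate $(s\log p/n)^{1/2}$ from $n\gtrsim s^{k_\ell}\log p$ observations in time $n^{O(1)}p^\ell$. Conversely, every statistical query method at sample size $o(s^{k_\ell})$ needs $s^{-O(1)}p^{\ell+1}$ queries. For $s=p^{o(1)}$ this identifies the entire tradeoff, which is a staircase. Staircases with any number of steps occur. For polynomial, convex and homogeneous regression functions, however, $O(s^2\log p)$ observations and time linear in $p$ suffice.

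## 1. Introduction

Sufficient dimension reduction (SDR) looks for a few linear combinations of a predictor $X\in\mathbb R^p$ that carry all its information about a response $Y$:

$$Y\perp\!\!\!\perp X\mid \beta_0^\top X. \tag{1}$$

The smallest column space of such a $\beta_0$ is the central subspace $\mathcal S_{Y|X}$, whose dimension we denote by $d$. Inverse regression estimates it through a candidate matrix built from the moments of $X$ given $Y$. Sliced inverse regression (SIR) [20] uses first moments and therefore misses symmetric effects. Sliced average variance estimation [5], directional regression [19] and the inverse third moment method [27] detect more, but their candidate matrices have about $p$ or $p^2$ columns.

Jin and Luo [15] observed that $d$ columns already span the column space. When $\beta_0$ is sparse, they estimate every column by the lasso and retain a few by forward selection. This stops the estimation errors from accumulating across columns. Two difficulties remain. Every column is computed before any is discarded, and the chosen matrix must be assumed to span $\mathcal S_{Y|X}$, which is the coverage condition. They close by suggesting that the pool of columns be treated as unknown and searched adaptively. This raises the question studied here: how much of the pool must be examined, and how many extra observations does it cost to examine less?

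The starting point is that the order of a moment does not determine the cost of finding it. There are only $p$ moments of the form $E(X_i^{10}\mid Y)$, but about $p^2$ of the form $E(X_iX_j\mid Y)$. The cost is set by the number of distinct predictors in a moment, and the required sample size is set by its order. Moving to a higher order can therefore make the search cheaper.

In this paper we turn this observation into a complete characterization. A *link* is a distribution $\mathsf P$ of $(Z,Y)\in\mathbb R^d\times\mathbb R$ with $Z\sim N(0,I_d)$. We take it to be minimal, meaning that no projection of $Z$ onto a proper subspace is sufficient for $Y$. The class $\mathcal M(\mathsf P,K,s,p)$ consists of the models satisfying (1) and

(C1) $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/K,K]$;

(C2) $(\beta_0^\top X,Y)\sim\mathsf P$, and the set $A$ of nonzero rows of $\beta_0$ has at most $s$ elements.

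Neither $\Sigma$ nor its inverse needs to be sparse. For each link we define exponents $k_1\ge k_2\ge\cdots$. We prove that, when $s=p^{o(1)}$, a budget between $p^\ell$ and $p^{\ell+1}$ moments makes $k_\ell$ the exact exponent of $s$ in the sample size. Since a column consists of $p$ moments, this also says how many columns' worth of computation is needed. The lower bound is unconditional in the statistical query model and covers noiseless links. It is not a lower bound for arbitrary algorithms; see Section 8.

Section 2 reviews earlier work. Section 3 defines the exponents and states the characterization. Section 4 develops the search, and Section 5 gives the finite-sample upper and lower bounds. Implementation and examples follow in Sections 6 and 7. Proofs are in the Appendix. Throughout, $\mathsf P$, $K$ and $\ell$ are fixed, and the constants $c,C>0$ never depend on $n$, $p$, $s$, $\Sigma$ or $\beta_0$.

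## 2. A review of complexity results for index models

Sparse SIR attains the minimax rate $(s\log p/n)^{1/2}$ when $s\le p^{1-\epsilon}$ and its coverage condition holds [21, 22]. Beyond first moments, Yang, Balasubramanian and Liu [26] use second-order Stein identities for a known design distribution. Jiang and Liu [14] detect interactions through conditional variances without enumerating pairs, and Andoni et al. [1] learn monomials of correlated Gaussian variables without enumerating monomials. Subquadratic algorithms are also known for sparse principal component analysis and related problems [12].

For arbitrary links and $\Sigma=I_p$, the sample complexity of efficient estimation without sparsity is governed by the generative exponent when $d=1$ [7] and by the generative leap in general [6]; see also [8]. We borrow from [6, 8] the device of conditioning on the directions already found. For a sparse single index with generative exponent $k$ and $\Sigma=I_p$, Chen et al. [4] obtain matching bounds of order $s^k$, up to logarithms. Vural and Erdogdu [25] give related results for correlational queries. These sparse results do not distinguish between different polynomial budgets.

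Two lines of work do make that distinction, and they are the closest to ours. Joshi, Misiakiewicz and Srebro [17] find the exact exponent of $p$ in the query complexity of learning a fixed function of finitely many coordinates under a known product distribution. There $s$ is fixed, so no sample exponent in $s$ arises. Tradeoffs between samples and running time are developed in [16, 18] for spherically symmetric designs without sparsity. Here $s$ diverges, each index mixes many predictors, and their covariance is unknown.

## 3. The idea of counting distinct predictors

We first fix notation. Let $\|\cdot\|$ be the Euclidean or spectral norm, $\|\cdot\|_{\rm FB}$ the Frobenius norm, and $e_i$ the $i$th coordinate vector. For a subspace $V$, let $\Pi_V$ be the orthogonal projection onto $V$, and let $Z_V=\Pi_VZ$. A proper subspace may be $\{0\}$. The *loss* of an estimated subspace $\widehat{\mathcal S}$ is $\|\Pi_{\widehat{\mathcal S}}-\Pi_{\mathcal S_{Y|X}}\|$. A finite family $\{u_a\}$ is a *Parseval frame* of a subspace $W$ if $\sum_a u_au_a^\top=\Pi_W$.

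With $Z'$ an independent copy of $Z$ and $\mathrm i=\sqrt{-1}$, define the Hermite polynomials

$$\mathrm{He}[x_1,\dots,x_q]=E\Big\{\prod_{h=1}^q x_h^\top(Z+\mathrm iZ')\,\Big|\,Z\Big\}.$$

They are symmetric and multilinear, and they factor over mutually orthogonal groups of arguments. Their second moment is at most $q!\prod_h\|x_h\|^2$.

For subspaces $U\perp V$ of $\mathbb R^d$, let $\operatorname{ord}(U\mid V)$ be the least $m\ge1$ such that

$$E\{\mathrm{He}[u_1,\dots,u_m]\mid Z_V,Y\}\not\equiv0\quad\text{for some }u_1,\dots,u_m\in U,$$

and let it be $\infty$ if there is no such $m$. This is the lowest order at which the inverse moments of $Z_U$ are informative once $Z_V$ is known.

**Definition 1** For an integer $\ell\ge0$, let

$$k_\ell=\sup_{V,\;\mathcal U}\ \min_{J\subseteq\mathcal U,\ |J|\le\ell}\ \operatorname{ord}(\operatorname{span}J\mid V). \tag{2}$$

Here $V$ ranges over the proper subspaces of $\mathbb R^d$. The family $\mathcal U$ ranges over the bases of $V^\perp$ if $\ell=1$, and over the Parseval frames of $V^\perp$ otherwise. In particular, $k_0=\infty$.

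In (2), $V$ represents the directions already found. The members of $\mathcal U$ represent the directions in which individual predictors correlate with the remainder of $Z$, and $J$ represents the predictors examined together. These correlations can be as small as $s^{-1/2}$. A moment of order $m$ then has size $s^{-m/2}$ and needs about $s^m$ observations. The case $\ell=1$ is special because a subquadratic budget does not allow us to find which predictors are correlated with each other.

**Proposition 1** *The number $k_*=\sup_V\operatorname{ord}(V^\perp\mid V)$, taken over proper subspaces, is finite. Moreover, $k_1\ge k_2\ge\cdots\ge k_*$, and $k_\ell=k_*$ whenever $\ell\ge\min(d,k_*)$.*

The terminal value $k_*$ is the generative leap of [6]. The earlier values describe what happens under smaller budgets.

To count computation we use the VSTAT oracle of the statistical query model [11]. A *moment method at sample size $n$* adaptively chooses measurable functions $\phi(X,Y)\in[0,1]$, possibly at random. For each query it receives $\mu=E\phi$ with an arbitrary error of at most

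$$\max\big[\,1/n,\ \{\mu(1-\mu)/n\}^{1/2}\big]. \tag{3}$$

All other computation is free. The model allows any slicing, any order of moments, any weighting of columns and any adaptive search among them.

**Theorem 1** *Let $\mathsf P$ be any link, and let $s\to\infty$ with $\log s/\log p\to0$. Fix $b>0$ and a non-integer $a>0$, and put $\ell=\lfloor a\rfloor$. Consider moment methods at sample size $n=s^b$ that make at most $p^a$ queries.*

*(i) If $b>k_\ell$, then for every $K$ some such method has loss tending to zero uniformly over $\mathcal M(\mathsf P,K,s,p)$.*

*(ii) If $b<k_\ell$, then for some $K$ no such method does. One may take $K=1$ unless $\ell=1$.*

## 4. High-dimensional column search

### 4.1. Basic results for entries and columns

Fix an enumeration $y_1,y_2,\dots$ of the rationals and an integer tuning parameter $L\ge2$. Let $\mathcal G_L$ consist of the slices $y\mapsto 1(y\le y_h)$, $h\le L$. With $X'$ an independent copy of $X$, define

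$$T_g[a_1,\dots,a_q]=E\Big\{g(Y)\prod_{h=1}^q a_h^\top(X+\mathrm iX')\Big\},\qquad t_g[x_1,\dots,x_q]=E\{g(Y)\mathrm{He}[x_1,\dots,x_q]\}. \tag{4}$$

Expanding the product writes $T_g$ as a signed sum of products of two ordinary moments. It can therefore be estimated without knowing $\Sigma$. Put $w(a)=\beta_0^\top\Sigma a$ and $b_i=w(e_i)=\operatorname{Cov}(Z,X_i)$.

**Lemma 1** *We have $T_g[a_1,\dots,a_q]=t_g[w(a_1),\dots,w(a_q)]$. Consequently,*

$$\Sigma^{-1}T_g[\,\cdot\,,a_2,\dots,a_q]=\beta_0\,t_g[\,\cdot\,,w(a_2),\dots,w(a_q)]\in\mathcal S_{Y|X}. \tag{5}$$

We call the numbers $T_g[a_1,\dots,a_q]$ *entries* and the vectors (5) *columns*. They extend the pool of [15] to all orders. For now, suppose that entries with unit arguments, and the $\Sigma_{ij}$, are estimated with error at most $\delta$. Suppose also that columns are estimated with Euclidean error at most $\eta=C_1s^{1/2}\delta$. Section 6 provides such estimates.

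Define a graph on $\{1,\dots,p\}$ as follows. If $\ell=1$, it has no edges. If $\ell\ge2$, join $i\ne j$ when the estimate of $\Sigma_{ij}$ exceeds $2\delta$ in absolute value. Call a set of indices *admissible* if it is covered by $\ell$ balls of radius $L$ in this graph. The next result shows that some admissible set always carries a signal in the directions not yet found.

**Proposition 2** *Let $\ell\ge1$ and $k=k_\ell<\infty$. There exist $L_0$ and $c>0$, depending only on $(\mathsf P,K,\ell)$, such that the following holds if $L\ge L_0$ and $\delta\le cs^{-k/2}$. Let $V$ be a proper subspace and put $\bar b_i=\Pi_{V^\perp}b_i$. Then there are $g\in\mathcal G_L$, integers $1\le m\le k$ and $m\le q\le L$, unit vectors $v_1,\dots,v_{q-m}\in V$, and possibly repeated indices $i_1,\dots,i_m$ forming an admissible set, such that*

$$\min_h\|\bar b_{i_h}\|\ge cs^{-1/2},\qquad \big|t_g[\bar b_{i_1},\dots,\bar b_{i_m},v_1,\dots,v_{q-m}]\big|\ge c\prod_{h=1}^m\|\bar b_{i_h}\|. \tag{6}$$

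The difficult case is $\ell\ge2$. Definition 1 then concerns only Parseval frames, and the $\bar b_i$ need not form one when $\Sigma\ne I_p$. We cannot whiten $X$, since $n$ may be far smaller than $p$. The proof instead constructs an approximate Parseval frame in which each vector is a well-conditioned combination of at most $d$ nearby $\bar b_i$.

### 4.2. The search procedure

The search maintains a list $\Theta$ of unit vectors. A tuple of coordinate vectors and members of $\Theta$ is called admissible if the indices of its coordinate vectors form an admissible set. Members of $\Theta$ contribute no indices.

**Algorithm 1** Column search with budget exponent $\ell$

1. Construct the graph and set $\Theta=\emptyset$.
2. Perform the following round $L+1$ times.
   - (a) For each $g\in\mathcal G_L$, estimate $T_g$ at every admissible tuple of length at most $L$. Mark $i$ if $e_i$ occurs in a tuple whose estimate exceeds $2\delta$ in absolute value.
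   - (b) For each $g\in\mathcal G_L$ and $1\le q\le L$, estimate the column (5) at every admissible tuple $(a_2,\dots,a_q)$ whose indices are all marked. The tuple is empty when $q=1$.
   - (c) Repeatedly select the estimated column farthest from the span of those selected in this round. Stop when no distance exceeds $\lambda=2^{L+1}\eta$. Append an orthonormal basis of the selected span to $\Theta$.
3. Return the span selected in the last round.

Step (c) is the forward selection of [15], which is column-pivoted QR [2], with an explicit stopping rule. The algorithm uses $s$, $K$, $L$ and $\ell$. It is not given the link, $d$ or $k_\ell$.

## 5. Upper and lower bounds for sparse inverse regression

**Theorem 2** *Let $\ell\ge1$ and $k_\ell<\infty$. For every sufficiently large $L$ there is $C=C(\mathsf P,K,\ell,L)$ such that the following hold throughout $\mathcal M(\mathsf P,K,s,p)$, $p\ge2$.*

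*(i) Suppose we have $n\ge Cs^{k_\ell}\log p$ independent observations. With probability at least $1-1/p$, Algorithm 1 returns a subspace of dimension exactly $d$ with loss at most $C(s\log p/n)^{1/2}$. On the same event it estimates at most $n^C$ columns and uses at most $n^Cp^\ell$ arithmetic operations. If $\ell=1$, it uses at most $Cn^2p\log n$ operations.*

*(ii) Suppose $n\ge3$ and $n\ge Cs^{k_\ell}(\log n)^L$. Then Algorithm 1 can be run as a moment method at sample size $n$, with at most $n^Cp^\ell$ queries and loss at most $C\{s(\log n)^L/n\}^{1/2}$.*

The budget thus determines the sample size at which estimation starts to succeed. From there on, the rate is that of sparse SIR. No coverage condition, lower bound on the column signal or lower bound on the nonzero coefficients is assumed.

**Theorem 3** *Let $\ell\ge0$ and let $k\le k_\ell$ be a positive integer. There are $K,c,C$, depending only on $(\mathsf P,\ell,k)$, with the following property. Suppose $s\ge C$, $p\ge Cs$ and $1\le n\le cs^k$. For every moment method at sample size $n$ making at most $s^{-C}p^{\ell+1}$ queries, there are a model in $\mathcal M(\mathsf P,K,s,p)$ and an oracle obeying (3) for which the loss is at least $1/2$ with probability at least $1/2$. If $\ell\ne1$, then $K=1$.*

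The method in Theorem 3 may know the link. No bound on a likelihood ratio is assumed.

## 6. Details of implementation

### 6.1. Estimating the moments

By (4), it suffices to estimate the moments $E\{g(Y)\prod_{h\le q}a_h^\top X\}$ with $q\le L$, unit vectors $a_h$, and $g\in\mathcal G_L\cup\{1\}$.

Given data, split it into $L+2$ equal batches, one for the graph and one for each round. Estimate each moment by the median of $C\log p$ block means, and set $\delta=C_0(\log p/n)^{1/2}$. Given an oracle, clip each integrand at $\pm(C\log n)^{L/2}$ and rescale it to $[0,1]$. In this case set $\delta=C_0\{(\log n)^L/n\}^{1/2}$.

### 6.2. Estimating the columns

Let $\widehat\Lambda$ be the entrywise estimate of $T_g[\,\cdot\,,a_2,\dots,a_q]$. We use iterative hard thresholding with an enlarged support [13]. Starting from $\theta=0$, repeat $C\log(1/\delta)$ times

$$\theta\leftarrow H\{\theta-K^{-1}(\widehat\Sigma\theta-\widehat\Lambda)\}. \tag{7}$$

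Here $H$ keeps the $\bar s=s+\lceil4K^4s\rceil$ coordinates of largest absolute value. With data, $\widehat\Sigma$ is the second moment matrix of the current batch, and $\widehat\Sigma\theta$ is computed in $O(np)$ operations without forming $\widehat\Sigma$. With an oracle, $\widehat\Sigma\theta$ is obtained from the $p$ moments $E(X_i\,\theta^\top X/\|\theta\|)$.

**Lemma 2** *The constants above and $C_1$ can be chosen, depending only on $(K,L)$, so that the following holds whenever $\eta\le1$ and $|\Theta|\le L(L+1)$. In the construction of the graph, and in any one round, all estimates have the accuracies $\delta$ and $\eta$ required in Section 4. With an oracle this always holds. With data it fails with probability at most $1/\{(L+2)p\}$, conditionally on the earlier batches.*

## 7. Examples

By Proposition 1, every single-index link has $k_1=k_*$, so a budget linear in $p$ loses nothing in the sample exponent. The same is true of many multi-index models.

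**Proposition 3** *Suppose the link is $Y=f(Z)+\varepsilon$, where $\varepsilon$ is independent of $Z$ and its characteristic function is nonzero on a dense set. If $f$ is a polynomial, is convex, or is continuous and positively homogeneous of positive degree, then $k_1=k_*\le2$.*

This covers zero noise and Gaussian noise, polynomial interactions of any degree, and ReLU networks of any depth without bias terms. For all of them, Theorem 2 gives the sparse SIR rate from $Cs^2\log p$ observations in $O(n^2p\log n)$ operations. The proof uses extreme response values, as in [3, 6].

In general, the staircase can have $d$ distinct steps of arbitrary height.

**Proposition 4** *Let $\kappa_1\ge\cdots\ge\kappa_d\ge d$ belong to $\mathbb N\cup\{\infty\}$, with $\kappa_d<\infty$. There is a link of dimension $d$, with finitely many response values, such that $k_\ell=\kappa_\ell$ for $\ell=1,\dots,d$.*

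For example, take $(\kappa_1,\kappa_2)=(4,2)$. About $p^2$ moments suffice at sample size about $s^2$. Any budget $p^{2-\epsilon}$ requires sample size about $s^4$, and at that sample size a nearly linear budget is enough.

## 8. Discussion

The sequence (2) determines, for every link, how far the computation in higher-order inverse regression can be reduced and what each reduction costs in observations. For many standard regression functions the cost can be made linear in $p$. For other links, no search of the columns within the moment model achieves this at any sample size polynomial in $s$.

The results have three limitations. First, Theorem 3 counts moments and does not bound the running time of arbitrary algorithms. The problem contains sparse parity with noise, for which fast matrix multiplication improves on the query exponent [23]. Second, (C1) is stronger than the conditional moment assumptions of [15]. We do not know the tradeoff for non-Gaussian designs or for unbounded eigenvalues. Third, the bounds match in their exponents when $s=p^{o(1)}$, and the constants, including $L_0$, come from compactness and may be large. We make no claim about performance at moderate sample sizes.

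## References

1. A. Andoni, R. Dudeja, D. Hsu, and K. Vodrahalli. Attribute-efficient learning of monomials over highly-correlated variables. In *Algorithmic Learning Theory*, 2019.
2. P. Businger and G. H. Golub. Linear least squares solutions by Householder transformations. *Numerische Mathematik*, 7:269–276, 1965.
3. S. Chen and R. Meka. Learning polynomials in few relevant dimensions. In *Conference on Learning Theory*, 2020.
4. S. Chen, B. Wu, M. Lu, Z. Yang, and T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
5. R. D. Cook and S. Weisberg. Discussion of "Sliced inverse regression for dimension reduction". *Journal of the American Statistical Association*, 86, 1991.
6. A. Damian, J. D. Lee, and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
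7. A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
8. I. Diakonikolas, G. Iakovidis, D. M. Kane, and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
9. I. Diakonikolas, D. M. Kane, L. Ren, and Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. In *NeurIPS*, 2023.
10. I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.
11. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2), 2017.
12. G. Iakovidis and A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.
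13. P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NeurIPS*, 2014.
14. B. Jiang and J. S. Liu. Variable selection for general index models via sliced inverse regression. *The Annals of Statistics*, 42, 2014.
15. Y. Jin and W. Luo. A unified generalization of inverse regression via adaptive column selection. arXiv:2404.08284.
16. N. Joshi, H. Koubbi, T. Misiakiewicz, and N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.
17. N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.
18. H. Latourelle-Vigeant and T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
19. B. Li and S. Wang. On directional regression for dimension reduction. *Journal of the American Statistical Association*, 102:997–1008, 2007.
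20. K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 1991.
21. Q. Lin, X. Li, D. Huang, and J. S. Liu. On the optimality of sliced inverse regression in high dimensions. arXiv:1701.06009.
22. Q. Lin, Z. Zhao, and J. S. Liu. Sparse sliced inverse regression via lasso. *Journal of the American Statistical Association*, 114:1726–1739, 2019.
23. G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), 2015.
24. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
25. N. M. Vural and M. A. Erdogdu. Pruning is optimal for learning sparse features in high-dimensions. arXiv:2406.08658.
26. Z. Yang, K. Balasubramanian, and H. Liu. On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.
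27. X. Yin and R. D. Cook. Estimating central subspaces via inverse third moments. *Biometrika*, 90:113–125, 2003.

# Appendix A Preliminary results

Lemmas 3 and 4 turn Definition 1 into a uniform lower bound on entries. Lemma 5 is the geometric step that handles unknown correlations. Lemma 6 concerns forward selection. The *weight* of a linear combination means the sum of the absolute values of its coefficients.

## A.1 From the exponents to nonzero entries

**Lemma 3** *For finite $k$, we have $\operatorname{ord}(U\mid V)\le k$ if and only if $t_g[u_1,\dots,u_m,v_1,\dots,v_{q-m}]\ne0$ for some $g\in\bigcup_L\mathcal G_L$, $1\le m\le k$, $q\ge m$, $u_h\in U$ and $v_h\in V$.*

*Proof* Since $U\perp V$, the entry equals $E\{g(Y)\mathrm{He}[u_1,\dots,u_m]\mathrm{He}[v_1,\dots,v_{q-m}]\}$. This proves the "if" part. Conversely, fix the $u_h$ and suppose that all these entries vanish. Polynomials are dense in Gaussian $L^2$, so $E\{g(Y)\mathrm{He}[u_1,\dots,u_m]\mid Z_V\}=0$ for every slice $g$. The half-lines with rational endpoints determine finite signed measures. Hence $E\{\mathrm{He}[u_1,\dots,u_m]\mid Z_V,Y\}=0$. □

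**Lemma 4** *Let $\ell\ge1$ and $k=k_\ell<\infty$. There exist $L_1$ and $\epsilon_0>0$, depending only on $(\mathsf P,K,\ell)$, with the following property. Let $V$ be proper, let $\{f_j\}$ be a finite family in $V^\perp$, and suppose that $F=\sum_jf_jf_j^\top$ satisfies*

$$(2K)^{-1}\Pi_{V^\perp}\preceq F\preceq K\Pi_{V^\perp}\ \text{ if }\ell=1,\qquad \|F-\Pi_{V^\perp}\|\le\epsilon_0\ \text{ if }\ell\ge2. \tag{8}$$

*Then $|t_g[u_1,\dots,u_m,v_1,\dots,v_{q-m}]|\ge\epsilon_0$ for some $g\in\mathcal G_{L_1}$, $1\le m\le k$, $m\le q\le L_1$ and unit vectors $v_h\in V$, where the $u_h$ are drawn from at most $\ell$ of the vectors $f_j/\|f_j\|$ with $f_j\ne0$.*

*Proof* Otherwise, for each integer $\nu\ge2$ there is a counterexample with $L_1=\nu$ and $\epsilon_0=1/\nu$. By Carathéodory's theorem for cones, its matrix $F$ equals $\sum_{a=1}^{d^2}\alpha_au_au_a^\top$, where $\alpha_a\ge0$ and the $u_a$ are normalized members of the family. The sum $\sum_a\alpha_a=\operatorname{tr}F$ is bounded. Along a subsequence, therefore, $\Pi_V$, the $u_a$ and the $\alpha_a$ converge.

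In the limit $V$ is proper. The vectors $\alpha_a^{1/2}u_a$ contain a basis of $V^\perp$ if $\ell=1$, and form a Parseval frame of $V^\perp$ if $\ell\ge2$. By (2), Lemma 3 and multilinearity, some entry of the required form is nonzero in the limit, for a fixed $g$ and $q$. Project its arguments $v_h$ onto the approximating subspaces and normalize them. The corresponding entries converge to the same nonzero value, which is a contradiction for large $\nu$. □

## A.2 Local subspaces

**Lemma 5** *Let $B$ have rows $b_i^\top$, $b_i\in\mathbb R^d$, indexed by the vertices of a finite graph. Let $G$ be a square matrix with $G_{ji}=0$ whenever the graph distance from $i$ to $j$ exceeds $R$, and put $f_j=\sum_iG_{ji}b_i$. For each $\rho\in(0,1)$ there are subspaces $W_j$ such that*

*(i) each unit vector of $W_j$ is a combination, of weight at most $\Gamma(d,\rho)$, of vectors $b_i/\|b_i\|$ with $b_i\ne0$ and $i$ within distance $2Rd$ of $j$;*

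*(ii) $\big(\sum_j\|f_j-\Pi_{W_j}f_j\|^2\big)^{1/2}\le C_d\,\rho\,\|G\|\,\|B\|_{\rm FB}$, where $C_d$ depends only on $d$.*

*Proof* Put $\Gamma_0=1$ and $\Gamma_{t+1}=3\Gamma_t^2/\rho$. Build $W_j$ greedily, starting from $\{0\}$. When it has dimension $t$, look for $i$ within graph distance $2R(t+1)$ of $j$ such that $b_i\ne0$ and $b_i/\|b_i\|$ is farther than $\rho/\Gamma_t$ from the current space. Add this vector if it exists, and otherwise stop.

We claim that at dimension $t$ every unit vector of the space is a combination of the chosen vectors of weight at most $\Gamma_t$. Indeed, in a unit vector of the enlarged space, the new vector has coefficient at most $\Gamma_t/\rho$ in absolute value. The remaining part has norm at most $1+\Gamma_t/\rho$, so the total weight is at most $\Gamma_{t+1}$. This proves (i) with $\Gamma=\Gamma_d$.

Write $P_j=\Pi_{W_j}$. The stopping rule gives two facts.

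(a) If $i$ is within distance $R$ of $j$, then $\|(I-P_j)b_i\|\le\rho\|b_i\|$.

(b) If $j$ and $j'$ are within distance $2R$, and $W_j$ and $W_{j'}$ have the same dimension $t$, then $\|P_j-P_{j'}\|\le\rho$.

For (b), the vectors chosen for $j'$ are indexed within distance $2R(t+1)$ of $j$. Each is thus within $\rho/\Gamma_t$ of $W_j$, so every unit vector of $W_{j'}$ is within $\rho$ of $W_j$. For subspaces of equal dimension this is the claimed bound.

For each rank, choose a maximal $\rho$-separated set of orthogonal projections of that rank. Assign to $j$ a member $Q_j$ with the rank of $P_j$ and $\|Q_j-P_j\|\le\rho$. For a member $Q$, let $N_Q$ be the set of vertices within distance $R$ of some $j$ with $Q_j=Q$. By the support of $G$ and (a),

$$\sum_{j:\,Q_j=Q}\|(I-Q)f_j\|^2\le\|G\|^2\sum_{i\in N_Q}\|(I-Q)b_i\|^2\le4\rho^2\|G\|^2\sum_{i\in N_Q}\|b_i\|^2.$$

If $i\in N_Q\cap N_{Q'}$ and the ranks agree, then $\|Q-Q'\|\le3\rho$ by (b). A volume comparison shows that each $i$ lies in at most $(d+1)7^{d^2}$ of the sets $N_Q$. Summing over $Q$, and using $\|(P_j-Q_j)f_j\|\le\rho\|f_j\|$ and $\sum_j\|f_j\|^2\le\|G\|^2\|B\|_{\rm FB}^2$, proves (ii). □

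## A.3 Forward selection

**Lemma 6** *Suppose $d\le L$ and every column is estimated within $\eta$. Then Step (c) selects at most $d$ columns, and every population column considered in Step (b) is within $2\lambda$ of the selected span.*

*Proof* The second claim follows from the stopping rule. Suppose that $\widehat{\mathrm M}_1,\dots,\widehat{\mathrm M}_{d+1}$ are selected in this order. Their population versions lie in $\mathcal S_{Y|X}$, so $\sum_i x_i\mathrm M_i=0$ for some $x$ with $\sum_i|x_i|=1$. Hence $\|\sum_ix_i\widehat{\mathrm M}_i\|\le\eta$.

The triangular factor $(r_{ij})$ in their QR decomposition satisfies $r_{ii}>\lambda$ and $|r_{ij}|\le r_{ii}$ for $j>i$. Thus $|x_i|\le\eta/\lambda+\sum_{j>i}|x_j|$. Back substitution gives $1\le(2^{d+1}-1)\eta/\lambda<1$, a contradiction. □

# Appendix B Proofs of the main results

## B.1 Proof of Proposition 1

Suppose $\operatorname{ord}(V^\perp\mid V)=\infty$ for a proper $V$. Then $Z_{V^\perp}$ has standard normal moments given $(Z_V,Y)$, so it is independent of $(Z_V,Y)$. This contradicts minimality. Each order is therefore finite, and by Lemma 3 it is witnessed by a nonzero entry. That entry remains nonzero when $V$ and the arguments are slightly perturbed. Compactness of the set of proper subspaces gives $k_*<\infty$.

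Reducing $\ell$, or passing to a subfamily of $\mathcal U$, cannot decrease the minimum in (2). Every Parseval frame contains a basis, so the sequence is nonincreasing. Also $\operatorname{ord}(U\mid V)\ge\operatorname{ord}(V^\perp\mid V)$, which gives $k_\ell\ge k_*$.

Finally, let $\mathcal U$ span $V^\perp$. By multilinearity, the arguments witnessing $\operatorname{ord}(V^\perp\mid V)\le k_*$ may be taken from a basis contained in $\mathcal U$. They involve at most $\min(d,k_*)$ distinct vectors. □

## B.2 Proof of Lemma 1

Since $\beta_0^\top\Sigma\beta_0=I_d$, we have $X=\Sigma\beta_0Z+\xi$, where $\xi$ is Gaussian and independent of $Z$. By (1), $\xi$ is independent of $(Z,Y)$. Decompose $X'$ in the same way. The law of $\xi+\mathrm i\xi'$ is invariant under multiplication by complex numbers of modulus one, so its monomials of positive degree have mean zero. Expanding (4) gives the first identity, and (5) follows. □

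## B.3 Proof of Proposition 2

Put $P=\Pi_{V^\perp}$, and let $\bar B$ have rows $\bar b_i^\top$, $i\in A$. Then $\bar B=\Sigma_{AA}(\beta_0)_AP$, so

$$\bar B^\top\Sigma_{AA}^{-1}\bar B=P,\qquad K^{-1}P\preceq\bar B^\top\bar B\preceq KP. \tag{9}$$

Let $0<\epsilon\le1/(2K)$. Obtain $B$ from $\bar B$ by setting to zero the rows of norm below $\epsilon s^{-1/2}$. Then $\|B-\bar B\|_{\rm FB}\le\epsilon$, and every surviving row satisfies the first part of (6).

*The case $\ell=1$.* By (9), $(2K)^{-1}P\preceq B^\top B\preceq KP$. Lemma 4, applied to the rows of $B$, gives (6) with a single distinct index. This also settles every $\ell$ with $k_\ell=1$, because then $k_1=1$ by Proposition 1 and single indices are always admissible.

*The case $\ell\ge2$ and $k\ge2$.* Obtain $\widetilde\Sigma$ from $\Sigma_{AA}$ by setting to zero the entries at distinct nonadjacent pairs. Each such entry is at most $3\delta$ in absolute value. Since $k\ge2$, a small enough $c$ ensures

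$$\|\widetilde\Sigma-\Sigma_{AA}\|\le3s\delta\le\epsilon.$$

The spectrum of $\widetilde\Sigma$ then lies in $[1/(2K),2K]$. Choose a polynomial $\pi$, of degree $R=R(K,\epsilon)$, with $|\pi(x)^2-1/x|\le\epsilon$ on this interval, and put $G=\pi(\widetilde\Sigma)$. Then $G_{ji}=0$ beyond distance $R$ in the graph induced on $A$. Moreover,

$$\|G\|^2\le2K+1,\qquad \|G^2-\Sigma_{AA}^{-1}\|\le(1+2K^2)\epsilon.$$

By (9), the rows $f_j$ of $GB$ satisfy $\|\sum_jf_jf_j^\top-P\|\le C\epsilon$, with $C$ depending only on $(K,d)$. Apply Lemma 5 with $\rho=\epsilon$. By part (ii), the vectors $\Pi_{W_j}f_j\in V^\perp$ satisfy the same bound with a larger $C=C(K,d)$. Fix $\epsilon$ so that $C\epsilon\le\epsilon_0$.

Lemma 4 now gives an entry of size at least $\epsilon_0$ whose first $m$ arguments are unit vectors from at most $\ell$ of the spaces $W_j$. Expand these arguments by Lemma 5(i). Some resulting entry has size at least $\epsilon_0\Gamma^{-m}$, and its first $m$ arguments are normalized surviving rows indexed within $\ell$ balls of radius $2Rd$. This is (6) for $L\ge\max(L_1,2Rd)$. □

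## B.4 Proof of Lemma 2

Every integrand in Section 6.1 has second moment bounded in terms of $(K,L)$. With data, at most $p^C$ moments can be requested once $\Theta$ is given. By Chebyshev's inequality, each block mean has error at most $C'(\log p/n)^{1/2}$ with probability at least $3/4$. Hoeffding's inequality and a union bound give this accuracy for all the medians, with the required probability.

With an oracle, Gaussian tails show that clipping occurs with probability at most $n^{-2}$. Its bias is then $O(1/n)$ by the Cauchy–Schwarz inequality. After rescaling, the oracle error is $O[\{(\log n)^L/n\}^{1/2}]$. In both cases an entry is a sum of at most $2^L$ products of bounded moments, so it has error at most $\delta$ when $C_0$ is large.

Next, for each iterate $\theta$ of (7) and every $S\supseteq\operatorname{supp}\theta$ with $|S|\le3\bar s$,

$$\|(\widehat\Sigma\theta-\Sigma\theta)_S\|\le Cs^{1/2}\delta\|\theta\|. \tag{10}$$

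For the oracle this follows from the coordinatewise error. For a batch of size $n'$, the standard Gaussian bound [24, Theorem 4.6.1] is $\|(\widehat\Sigma-\Sigma)_{SS}\|\le CK\{(|S|+x)/n'\}^{1/2}$, with probability at least $1-2e^{-x}$ when $|S|+x\le n'$. Taking $x=Cs\log p$ and a union bound over $S$ gives (10). Here $n'\ge Cs\log p$ follows from $\eta\le1$ when $C_1$ is large.

Let $\mathrm M$ be the target column. It is supported on $A$ and has norm at most $C(K,L)$. For any $x\in\mathbb R^p$, let $I$ be the set kept by $H$. Then $H(x)-\mathrm M=(x-\mathrm M)_{I\cup A}-x_{A\setminus I}$, and $\|x_{A\setminus I}\|^2\le s(\bar s-s)^{-1}\|x_{I\setminus A}\|^2$. Hence

$$\|H(x)-\mathrm M\|\le\{1+1/(2K^2)\}\|(x-\mathrm M)_{I\cup A}\|.$$

Since $\|I_p-\Sigma/K\|\le1-K^{-2}$, (10) shows that successive errors $e,e'$ in (7) satisfy

$$e'\le\{1-1/(2K^2)\}e+Cs^{1/2}\delta(1+e).$$

For large $C_1$, the bound $s^{1/2}\delta\le1/C_1$ makes this a contraction. After $C\log(1/\delta)$ steps the error is at most $\eta$. □

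## B.5 Proof of Theorem 2

Put $k=k_\ell$ and take $L\ge\max(L_0,L_1,d,2)$. In both parts, the condition on $n$ gives $\delta\le c_1s^{-k/2}$, where $c_1$ is as small as we wish. The other constants below do not depend on $c_1$. Apply Lemmas 2 and 6 round by round. With the stated probability, all estimates are accurate and each round adds at most $d$ vectors to $\Theta$. We work on this event.

*Each round finds a new direction.* We prove the following by induction on $r\le d$.

$(\mathrm I_r)$ After $r$ rounds there is an $r$-dimensional $V\subseteq\mathbb R^d$ whose unit vectors are combinations of $\{w(\theta):\theta\in\Theta\}$ of weight at most a constant.

This is trivial for $r=0$. Assume it for some $r<d$, and apply Proposition 2 to $V$. Put

$$x=t_g[\,\cdot\,,\bar b_{i_2},\dots,\bar b_{i_m},v_1,\dots,v_{q-m}],\qquad \gamma=\prod_{h=2}^m\|\bar b_{i_h}\|.$$

By (6) and the moment bound for Hermite polynomials,

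$$\|x\|\le C\gamma,\qquad |\bar b_{i_1}^\top x|\ge c\gamma\|\bar b_{i_1}\|,\qquad \gamma\ge cs^{-(k-1)/2},\qquad \|\bar b_{i_1}\|\ge cs^{-1/2}. \tag{11}$$

We have $\bar b_i=w(e_i)-\Pi_Vb_i$ and $\|b_i\|\le K^{1/2}$. By $(\mathrm I_r)$, $x$ is therefore a combination of bounded weight of vectors

$$y=t_g[\,\cdot\,,w(a_2),\dots,w(a_q)],\qquad a_h\in\{e_{i_2},\dots,e_{i_m}\}\cup\Theta.$$

Write $x=x'+x''$, where $x'$ collects the terms whose indices are all marked in round $r+1$.

Consider a term $y$ of $x''$ and any $a_1\in\{e_{i_1}\}\cup\Theta$. The tuple $(a_1,\dots,a_q)$ is admissible and contains an unmarked index. Hence $|w(a_1)^\top y|=|T_g[a_1,\dots,a_q]|\le3\delta$. Using $(\mathrm I_r)$ again, we get

$$\|\Pi_Vx''\|\le C\delta,\qquad |\bar b_{i_1}^\top x''|\le C\delta.$$

For small $c_1$, (11) now gives

$$\|\Pi_{V^\perp}x'\|\ge c\gamma,\qquad \|\Pi_Vx'\|\le C\gamma. \tag{12}$$

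By (5), $\beta_0x'$ is a combination of bounded weight of columns considered in Step (b). Let $\theta'$ be its projection onto the span selected in this round. Lemma 6 gives $\|\theta'-\beta_0x'\|\le Cs^{1/2}\delta\le Cc_1\gamma$. Since $w(\beta_0x')=x'$, it follows from (12) that

$$\|\Pi_{V^\perp}w(\theta')\|\ge\tfrac12\|\Pi_{V^\perp}x'\|\ge c\|x'\|\ge c'\|\theta'\|.$$

In particular $\theta'\ne0$. The unit vector $\theta'/\|\theta'\|$ is a combination of the newly appended vectors of weight at most $d^{1/2}$. Thus $(\mathrm I_{r+1})$ holds with the space $V+\operatorname{span}\{w(\theta')\}$.

*The last round attains the rate.* Before the last round, every unit vector of $\mathbb R^d$ is a combination of the $w(\theta)$ of bounded weight. Given a unit vector $u$, apply Lemma 4 with $V=u^\perp$ and the family $\{u\}$, and expand all arguments except the first. This produces a column $\beta_0y$, with all its arguments in $\Theta$, such that $|u^\top y|\ge c$. Every such column is estimated in Step (b).

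By separation, the convex hull of these vectors $\pm y$ contains the ball of radius $c$. Every unit vector of $\mathcal S_{Y|X}$ equals $\beta_0z$ with $\|z\|\le K^{1/2}$, so it is a combination of these columns of bounded weight. By Lemma 6, it lies within $Cs^{1/2}\delta<1$ of the output space, which has dimension at most $d$. The dimension is therefore exactly $d$, and the loss is at most $Cs^{1/2}\delta$.

*The cost.* A marked index $i$ occurs in a population entry of size at least $\delta$, so $\|b_i\|\ge\delta/C$ by Lemma 1. As $\sum_{i=1}^p\|b_i\|^2=\|\Sigma\beta_0\|_{\rm FB}^2\le Kd$, at most $C\delta^{-2}$ indices are marked. Similarly, $\sum_j\Sigma_{ij}^2\le K^2$ bounds every degree of the graph by $K^2\delta^{-2}$.

Since $\delta^{-2}\le Cn$, there are at most $n^Cp^\ell$ admissible tuples and $n^C$ estimated columns. A column costs $O(np\log n)$ operations or $O(p\log n)$ queries. The graph costs $O(p^2)$ moments and is needed only when $\ell\ge2$. When $\ell=1$, an admissible tuple has at most one distinct index, so there are $O(p)$ tuples and $O(n)$ columns. □

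## B.6 Proof of Theorem 3

We use the pairwise correlation method [10, 11]. To cover singular links we combine truncation with a continuous prior, in the spirit of [9].

*Construction.* By (2), there are $V$ and $\mathcal U$ such that $\operatorname{ord}(\operatorname{span}J\mid V)\ge k$ for all $J\subseteq\mathcal U$ with $|J|\le\ell$. Put $r=\dim V^\perp$ and $\bar Y=(Z_V,Y)$. Define $\zeta\in\mathbb R^r$ and $f_1,\dots,f_N\in\mathbb R^r$ as follows.

- If $\ell\ne1$, they are the coordinates of $Z_{V^\perp}$ and of the members of $\mathcal U$ in an orthonormal basis of $V^\perp$.
- If $\ell=1$, normalize the basis $\mathcal U=\{u_a\}$, put $\zeta_a=u_a^\top Z$, and let the $f_a$ be the coordinate vectors.

In both cases $\sum_af_af_a^\top=I_r$. The vector $\zeta$ is nondegenerate Gaussian, has standard normal coordinates, and is independent of $Z_V$.

Put $p'=p-\dim V$ and $s'=\lfloor(s-d)/N\rfloor$. Draw a uniform injection $\iota:\{1,\dots,N\}\times\{1,\dots,s'\}\to\{1,\dots,p'\}$ and, independently, a uniform $\omega\in[1,2]^{s'}$. Let $D\in\mathbb R^{p'\times r}$ have row $\iota(a,h)$ equal to $\omega_hf_a^\top/\|\omega\|$ and all other rows zero. Then $D^\top D=I_r$.

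Under $P_D$, the predictor consists of orthonormal coordinates of $Z_V$ followed by

$$\widetilde X=D\zeta+(I-DD^\top)\xi,$$

where $\xi\sim N(0,I_{p'})$ is independent of $(Z,Y)$. The vector $Z$ is a linear function of at most $s$ predictors. The eigenvalues of $\Sigma$ are $1$ and those of $\operatorname{Cov}(\zeta)$. Hence $P_D\in\mathcal M(\mathsf P,K,s,p)$ for a fixed $K$, with $K=1$ if $\ell\ne1$. Let $P_0$ be the law obtained by taking $\widetilde X=\xi$ instead.

*Hermite coefficients.* Choose $C$ so that $\mathcal E=\{\|\zeta\|^2\le C\log s\}$ has probability at least $1-s^{-2k}$. Let $\mu_D$ be the restriction of $P_D$ to $\mathcal E$. Let $\mathbf h_j$ be the normalized Hermite tensor of order $j$ for the standard normal law. Thus $\|\mathbf h_j\|_{\rm FB}^2=\sum_{|\alpha|=j}h_\alpha^2$, where the $h_\alpha$ are the orthonormal Hermite polynomials. Put

$$\tau_j=E\{\mathbf h_j(\zeta)1_{\mathcal E}\mid\bar Y\}.$$

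The Hermite generating function gives $E_D\{\mathbf h_j(\widetilde X)1_{\mathcal E}\mid\bar Y\}=D^{\otimes j}\tau_j$. Below, norms and inner products of these tensors are taken in $L^2$ of the law of $\bar Y$. We have

$$\|\tau_0-1\|^2\le s^{-2k},\qquad \|\tau_j\|^2\le\min\Big\{C^j,\ s^C\binom{j+r-1}{j}\Big\}\quad(j\ge1). \tag{13}$$

For the first bound in the minimum, Hölder's inequality and the hypercontractive bound $\|h_a\|_{L^{2r}}\le(2r-1)^{a/2}$ give $Eh_\alpha(\zeta)^2\le(2r-1)^{|\alpha|}$. For the second, the density of $\zeta$ on $\mathcal E$ is at most $s^C$ times the standard normal density.

Let $U$ be spanned by at most $\ell$ of the $f_a$. By the choice of $\mathcal U$, $\Pi_U^{\otimes j}E\{\mathbf h_j(\zeta)\mid\bar Y\}=0$ for $1\le j<k$. Jensen's and the Cauchy–Schwarz inequalities give

$$\|\Pi_U^{\otimes j}\tau_j\|^2\le E\{\|\mathbf h_j(\zeta)\|_{\rm FB}^21_{\mathcal E^c}\}\le Cs^{-k}\qquad(1\le j<k). \tag{14}$$

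*Pairwise correlations.* For independent draws $D$ and $D'$, put

$$O=D^\top D',\qquad \chi(D,D')=\sum_{j\ge1}|\langle\tau_j,O^{\otimes j}\tau_j\rangle|.$$

Suppose the images of the two injections share at most $\ell$ indices. Then $\|O\|\le4\ell/s'$, and $O=\Pi_UO\Pi_{U'}$ for two spaces to which (14) applies. Using (14) for $j<k$ and (13) for $j\ge k$, we obtain, for large $s$,

$$\chi(D,D')\le Cs^{-k}. \tag{15}$$

For an arbitrary pair, (13) gives $\chi\le s^C(1-\|O\|)^{-r}$. We integrate this over $\omega$, with $D'$ and $\iota$ fixed. If $\|O\|\ge1-\epsilon$, there are unit vectors $x,x'$ with $\|Dx-D'x'\|\le(2\epsilon)^{1/2}$. Some $a$ satisfies $|f_a^\top x|\ge N^{-1/2}$. Consider the rows $\iota(a,h)$ with $h\le3r+2$. They show that $(\omega_1,\dots,\omega_{3r+2})$ lies within $C(s\epsilon)^{1/2}$ of a subspace of dimension at most $r$ determined by $(D',\iota,a)$. A volume bound and a union over $a$ give

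$$\Pr(\|O\|\ge1-\epsilon\mid D',\iota)\le C(s\epsilon)^{r+1}.$$

Therefore $E(\chi\mid D',\iota)\le s^C$. Given the second draw, the images share more than $\ell$ indices with probability at most $(s^2/p')^{\ell+1}$. Together with (15), this shows that for any set $\mathcal B$ of prior probability $\alpha>0$,

$$E\{\chi(D,D')\mid D,D'\in\mathcal B\}\le Cs^{-k}+s^Cp^{-\ell-1}/\alpha.$$

Let $\mu_{\mathcal B}$ be the average of $\mu_D$ over $\mathcal B$. The last display bounds the sum of the squared norms of its Hermite coefficients of positive order. So there is $\mathcal L\in L^2(P_0)$ with the same coefficients as $\mu_{\mathcal B}$. For almost every value of $\bar Y$, the conditional measures of $\mathcal LP_0$ and $\mu_{\mathcal B}$ have equal moments and everywhere finite Laplace transforms, so they coincide. Thus $\mathcal L=d\mu_{\mathcal B}/dP_0$, and

$$\|\mathcal L-1\|_{L^2(P_0)}^2\le Cs^{-k}+s^Cp^{-\ell-1}/\alpha. \tag{16}$$

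*One query.* Fix $\phi$, and put $\phi_0=E_0\phi$ and $\sigma^2=\operatorname{Var}_0\phi$. Suppose $\phi_0$ is not a permitted answer under $P_D$, and put $\mu=E_D\phi$ and $\Delta=|\mu-\phi_0|$. By (3), $\Delta>1/n$ and

$$\sigma^2\le\phi_0(1-\phi_0)\le\mu(1-\mu)+\Delta\le2n\Delta^2.$$

Replacing $P_D$ by $\mu_D$ changes the integral of $\phi-\phi_0$ by at most $s^{-2k}\le\Delta/2$. Let $\mathcal B$ be the set of such $D$ for which $\mu-\phi_0$ has a given sign. If its probability $\alpha$ is positive, then

$$\tfrac12\max\{1/n,\ \sigma(2n)^{-1/2}\}\le|E_0\{(\phi-\phi_0)(\mathcal L-1)\}|\le\sigma\|\mathcal L-1\|_{L^2(P_0)}.$$

Hence $\sigma>0$, and the left side of (16) is at least $1/(8n)$. Since $n\le cs^k$ with $c$ small, (16) gives $\alpha\le s^{C'}p^{-\ell-1}$.

*All queries.* Let the oracle answer $E_0\phi$ whenever this is permitted, and $E_D\phi$ otherwise. Fix the random seed of the method, and consider its run on the answers $E_0\phi$. With at most $s^{-C}p^{\ell+1}$ queries and $C$ large, a union bound shows that the actual run coincides with this one with prior probability at least $3/4$.

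Let $\widehat\Pi$ project onto the output of this run. It does not depend on $D$. If its rank is not $d$, the loss is one. Otherwise, let $z$ be the first column of $D$, viewed as a unit vector in $\mathcal S_{Y|X}$. Then $\|\widehat\Pi z\|^2$ is at most the sum of $\widehat\Pi_{ii}$ over the image of $\iota$, and this sum has prior mean at most $ds/p'$. For $p\ge Cs$, Markov's inequality gives $\|\widehat\Pi z\|^2\le3/4$, and hence loss at least $1/2$, with probability at least $3/4$.

The actual loss is thus at least $1/2$ with probability at least $1/2$ over $D$ and the seed. Some fixed $D$ therefore has the required property. □

## B.7 Proof of Theorem 1

If $b>k_\ell$, then $\ell\ge1$ and Theorem 2(ii) applies for large $s$. It uses $n^Cp^\ell=p^{\ell+o(1)}\le p^a$ queries, and its loss tends to zero because $b>1$. If $b<k_\ell$, choose an integer $k$ with $b<k\le k_\ell$. Eventually $s^b\le cs^k$ and $p^a\le s^{-C}p^{\ell+1}$, so Theorem 3 applies. □

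## B.8 Proof of Proposition 3

Suppose $k_1>2$. Then some proper $V$ and some basis $\{u_a\}$ of $V^\perp$ satisfy $E\{\mathrm{He}[u_a,u_a]\mid Z_V,Y\}=0$ for every $a$. Hence

$$E\big[\mathrm{He}[u_a,u_a]\exp\{\mathrm iv^\top Z+\mathrm itf(Z)\}\big]\,E(e^{\mathrm it\varepsilon})=0\qquad(v\in V,\ t\in\mathbb R).$$

The first factor vanishes for a dense set of $t$, and so for all $t$ by continuity. Thus $E\{(u_a^\top Z)^2\mid Z_V,f(Z)\}=\|u_a\|^2$. Since the $u_a$ form a basis, there is a finite $R$ with

$$E\{\|Z_{V^\perp}\|^2\mid Z_V,f(Z)\}\le R^2\quad\text{almost surely}. \tag{17}$$

Let $\mathcal C=\{(v,f(v+x)):v\in V,\ x\in V^\perp,\ \|x\|\le R\}$. This set is closed because $f$ is continuous. We claim that $(z_V,f(z))\notin\mathcal C$ for some $z$.

By minimality, $f$ is nonconstant on some fiber $v+V^\perp$. If $f$ is polynomial or convex, it is unbounded on that fiber, which proves the claim. If $f$ is homogeneous of degree $h$, choose $z$ with $f(z)\ne f(z_V)$. For large $t$ and all $\|x\|\le R$, we have $f(tz_V+x)=t^hf(z_V+x/t)\ne f(tz)$. So the claim holds at $tz$.

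By continuity, the event $\{(Z_V,f(Z))\notin\mathcal C\}$ has positive probability. On this event $\|Z_{V^\perp}\|>R$, contradicting (17). Hence $k_1\le2$, and Proposition 1 gives $k_1=k_*$. □

## B.9 Proof of Proposition 4

For $a\ge1$, let $\psi_a$ be the Legendre polynomial of degree $a$ divided by the normal density on $[-1,1]$, and zero elsewhere. Scale it so that $|\psi_a|\le1/2$. Under the normal law, $\psi_a$ is orthogonal to all polynomials of degree below $a$, but not to $z^a$.

For each nonempty $I\subseteq\{1,\dots,d\}$ with $\kappa_{|I|}<\infty$, choose positive integers $a_{I,i}$, $i\in I$, that sum to $\kappa_{|I|}$. Put $\Psi_I(z)=\prod_{i\in I}\psi_{a_{I,i}}(z_i)$. Let $Y$ encode a pair $(I,\epsilon)$, where $I$ is uniform over these sets and independent of $Z$, and $\epsilon\in\{-1,1\}$ has conditional mean $\Psi_I(Z)$.

For the lower bound, take $V=\{0\}$ and the coordinate basis, which is also a Parseval frame. For a nonzero multi-index $\alpha$, we have $E\{h_\alpha(Z)\mid I,\epsilon\}=\epsilon E\{h_\alpha(Z)\Psi_I(Z)\}$. This vanishes unless $\alpha_i\ge a_{I,i}$ for all $i\in I$. If $\alpha$ involves at most $\ell$ coordinates, that requires $|I|\le\ell$ and $|\alpha|\ge\kappa_{|I|}\ge\kappa_\ell$. Hence $k_\ell\ge\kappa_\ell$.

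For the upper bound, let $\kappa_\ell<\infty$ and take any $V$ and $\mathcal U$ in (2). Let $U$ be spanned by $\min(\ell,\dim V^\perp)$ independent members of $\mathcal U$, and put $W=U+V$. Then $\dim W\ge\ell$. We can therefore choose a set $I$ of $\ell$ coordinate functionals that are nonzero on $W$, at least one of which is nonzero on $U$. With $\kappa_\ell$ arguments,

$$E\{\Psi_I(Z)\mathrm{He}[x,\dots,x]\}=c_I\prod_{i\in I}x_i^{a_{I,i}},\qquad c_I\ne0.$$

For $x=u+v\in U+V$, the right side is a product of nonzero linear forms, at least one of which involves $u$. It therefore has positive degree in $u$. By multilinearity, $E\{\Psi_I(Z)\mathrm{He}[u,\dots,u]\mathrm{He}[v,\dots,v]\}\ne0$ for some $u\in U$ and $v\in V$, with between $1$ and $\kappa_\ell$ copies of $u$. Since $\Psi_I(Z)$ is the conditional mean given $Z$ of a function of $Y$, we obtain $\operatorname{ord}(U\mid V)\le\kappa_\ell$. Thus $k_\ell=\kappa_\ell$. The case $\ell=d$ also shows that the link is minimal. □
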